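# On the sample complexity of convex minimization problems with uniformly continuous gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a sum $\psi_1+\psi_2$ of convex functions in a separable Hilbert space. The function $\psi_1$ is the mean of random convex differentiable functions whose gradients have variance at most $\sigma^2$. Each sample reveals one whole function, and a solution lies within distance $R$ of the starting point. If $\nabla\psi_1$ is $\nu$-Hölder continuous with constant $L$, we prove that the dimension-free number of samples needed to reach expected stationarity residual $\varepsilon$ is
$$(2+o(1))\,\frac{\sigma^2}{\nu\varepsilon^2}\ln\frac{LR^\nu}{\varepsilon}$$
as $\varepsilon/\sigma\to0$ and $\varepsilon/(LR^\nu)\to0$. For any concave modulus of continuity and small $\varepsilon$, we give bounds that match up to constant factors in the sample size and the accuracy. In particular, the dependence on smoothness cannot be removed, which answers a question of Foster, Sekhari, Shamir, Srebro, Sridharan and Woodworth. The upper bound comes from a new stochastic proximal algorithm, and the lower bound from an image inpainting problem.

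**MSC:** 47H05; 65K05; 90C15; 90C25; 90C60

**Keywords:** Convex minimization problems; Proximal algorithms; Uniformly continuous gradients; Sample complexity; Image inpainting

## 1 Introduction

In what follows, $\mathcal H$ is a real separable Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We consider the problem
$$\underset{x\in\mathcal H}{\text{minimize}}\ \ \Psi(x):=\psi_1(x)+\psi_2(x),\tag{1}$$
where $\psi_1$ is convex and differentiable, and $\psi_2$ is proper, lower semicontinuous and convex. A point solves (1) exactly when its *residual*
$$\operatorname{res}(x):=\operatorname{dist}\big(0,\nabla\psi_1(x)+\partial\psi_2(x)\big)$$
vanishes. If $\psi_2=0$, the residual is the norm of the gradient.

The classical analysis of forward–backward splitting, and of its acceleration by Beck and Teboulle [3], uses a Lipschitz constant of $\nabla\psi_1$. In 2016, Bello Cruz and Nghia [4] replaced this constant by a linesearch. In 2022, Yatakoat, Suantai and Hanjing [14] combined that linesearch with an inertial SP-iteration. They proved weak convergence when $\nabla\psi_1$ is only uniformly continuous, and they applied the method to image restoration. Thus, when $\psi_1$ is known exactly, any modulus of continuity suffices for convergence.

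In restoration and learning problems, $\psi_1$ is often known only through data:
$$\psi_1(x)=\mathbb E\,f(x,z),$$
and we are given $N$ independent sample functions $f(\cdot,z_1),\dots,f(\cdot,z_N)$. One may run any algorithm on these functions for as long as one likes. Does the modulus of continuity then affect the residual that can be reached?

Small residuals for deterministic problems have been studied by Nesterov [10], by Lan, Ouyang and Zhang [9], and, for Hölder gradients, by Pelleriti et al. [11]. In 2018, Allen-Zhu [1] introduced recursive regularization for stochastic problems, and Davis and Drusvyatskiy [6] adapted it to nonsmooth functions.

The closest earlier work is that of Foster et al. [8] in 2019. For $\psi_2=0$ and an $L$-Lipschitz gradient, they showed that the order of the required number of samples lies between
$$\frac{\sigma^2}{\varepsilon^2}\qquad\text{and}\qquad\frac{\sigma^2}{\varepsilon^2}\log^3\frac{LR}{\varepsilon}.\tag{2}$$
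They also proved a logarithmic lower bound for methods that see only one gradient of each sample, but that bound does not apply when whole functions are seen. They asked whether the dependence on $L$ in (2) can be removed entirely.

We show that it cannot, and we close the gap in (2), including the leading constant. As $\varepsilon/\sigma$ and $\varepsilon/(LR)$ tend to zero, the answer is
$$(2+o(1))\,\frac{\sigma^2}{\varepsilon^2}\ln\frac{LR}{\varepsilon}.$$
Theorem 5.3 proves this for the composite problem (1), together with versions for Hölder and general concave moduli. The bounds are dimension-free, and they count samples rather than arithmetic operations.

Our algorithm is a stochastic proximal point method (see [5]) with geometrically shrinking stepsizes, as in recursive regularization. Each sample carries a dual variable, an idea taken from progressive hedging [12] and Point-SAGA [7]. There are two new ingredients. The dual variable of a fresh sample is built by replaying the past iterates on it. The analysis uses an indefinite energy whose comparison point is chosen only at the end of the run. The lower bound modifies the randomly masked norm that Shalev-Shwartz et al. [13] used to show the failure of uniform convergence.

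## 2 Preliminaries

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. Every modulus satisfies
$$\omega(\delta)\min\{1,t/\delta\}\le\omega(t)\le\omega(\delta)(1+t/\delta),\qquad t\ge0,\ \delta>0.\tag{3}$$

Fix $\sigma,R>0$ and a modulus $\omega$. A problem consists of a probability space $(Z,P)$, functions $f$ and $\psi_2$, and a starting point $x_1$, subject to the following assumptions.

- **(A1)** Each $f(\cdot,z):\mathcal H\to\mathbb R$ is convex and continuously differentiable, each $f(x,\cdot)$ is integrable, and $\psi_1=\mathbb Ef(\cdot,z)$ is differentiable. The function $\psi_2$ is proper, lower semicontinuous and convex. Problem (1) has a solution $x^*$ with $\|x_1-x^*\|\le R$.
- **(A2)** For all $x$, we have $\mathbb E\nabla f(x,z)=\nabla\psi_1(x)$ and $\mathbb E\|\nabla f(x,z)-\nabla\psi_1(x)\|^2\le\sigma^2$.
- **(A3)** For all $x,y$, we have $\|\nabla\psi_1(x)-\nabla\psi_1(y)\|\le\omega(\|x-y\|)$.

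Assumption (A3) concerns only the mean function, not the individual samples.

An *estimator with $N$ samples* is a measurable, possibly randomized rule that returns a point $\hat x$. It may use $x_1,\psi_2,\sigma,R,\omega$ and the functions $f(\cdot,z_1),\dots,f(\cdot,z_N)$, where the $z_n$ are independent with law $P$.

The *sample complexity* $\mathcal N(\varepsilon)$ is the least $N$ such that, in every separable Hilbert space, some estimator with $N$ samples achieves $\mathbb E\operatorname{res}(\hat x)\le\varepsilon$ on all problems satisfying (A1)–(A3).

We will use the identity
$$2\langle x,y-x\rangle=\|y\|^2-\|x\|^2-\|y-x\|^2\tag{4}$$
and the following standard facts.

**Lemma 2.1** ([2]) *Let $A$ be a maximal monotone operator on $\mathcal H$, and let $c>0$.*

1. *The resolvent $J_{cA}=(I+cA)^{-1}$ is single-valued, everywhere defined and nonexpansive. Moreover, $y=J_{cA}x$ if and only if $(x-y)/c\in Ay$.*
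2. *If $w_k\in Ap_k$, $p_k\to p$ strongly and $w_k\to w$ weakly, then $w\in Ap$.*
3. *If $\psi$ is proper, lower semicontinuous and convex, then $\partial\psi$ is maximal monotone and $J_{c\partial\psi}=\operatorname{prox}_{c\psi}$. If $h:\mathcal H\to\mathbb R$ is convex and continuously differentiable, then $\partial(h+\psi)=\nabla h+\partial\psi$.*

## 3 The stochastic proximal algorithm with replay

This section uses no smoothness, so we work with maximal monotone operators $A$ and $A_z$, $z\in Z$. We assume:

- **(B1)** The map $z\mapsto J_{cA_z}x$ is measurable for all $c>0$ and $x\in\mathcal H$. The operator $A$ has a zero $x^*$ with $\|x_1-x^*\|\le R$.
- **(B2)** Whenever $w\in Ap$, there is a measurable selection $g^*(z)\in A_zp$ with $\mathbb Eg^*(z)=w$ and $\mathbb E\|g^*(z)-w\|^2\le\sigma^2$.

---

**Algorithm 1** Stochastic proximal algorithm with replay

Choose $\tau\in(0,1/3)$ and $\lambda_0>0$. Put $\lambda_n=(1-\tau)^n\lambda_0$, $c_n=\tau\lambda_n$ and $g_0\equiv0$. For $n\ge1$, define two functions of $z\in Z$ by
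$$y_n(z)=J_{c_nA_z}\big(x_n+c_ng_{n-1}(z)\big),\qquad g_n(z)=g_{n-1}(z)+\frac{x_n-y_n(z)}{\lambda_n}.$$
Draw a fresh sample $z_n$ and set
$$x_{n+1}=y_n(z_n).$$

---

The functions $y_n$ and $g_n$ need not be stored. When $z_n$ arrives, we run the recursion for this one value of $z$ along the stored points $x_1,\dots,x_n$. Iteration $n$ therefore uses one sample and $n$ resolvent evaluations.

**Theorem 3.1** *Assume* (B1) *and* (B2)*, and let $\{x_n\}$ be generated by Algorithm 1. Put*
$$\kappa=\frac{1-3\tau}{2},\qquad \rho=\sigma\sqrt{\frac\tau\kappa}+\frac{2R}{\kappa\lambda_0}.$$

(i) *For every $N\ge1$, there are random vectors $p_N$ and $w_N\in Ap_N$ such that*
$$\mathbb E\|w_N\|^2\le\rho^2,\qquad \mathbb E\|x_{N+1}-p_N\|^2\le\lambda_N^2\rho^2.$$

(ii) *Almost surely, $\{x_n\}$ converges strongly to a random point $x_\infty$. Moreover,*
$$\mathbb E\operatorname{dist}(0,Ax_\infty)^2\le\rho^2,\qquad \mathbb E\|x_{N+1}-x_\infty\|^2\le\lambda_N^2\rho^2/\tau.$$

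*Proof* We divide the proof into four steps.

*Step 1: notation and integrability.* The point $x_n$ and the functions $y_n,g_n$ are determined by $z_1,\dots,z_{n-1}$. Let $g^\circ$ be the selection given by (B2) for $0\in Ax^*$. Then $x^*=J_{c_nA_z}(x^*+c_ng^\circ(z))$, so
$$\|y_n(z)-x^*\|\le\|x_n-x^*\|+c_n\|g_{n-1}(z)-g^\circ(z)\|.$$
By induction, $x_n$, $y_n(z)$ and $g_n(z)$ are square integrable in $(z_1,\dots,z_{n-1},z)$.

Write $\|g\|_P^2=\int\|g(z)\|^2\,dP(z)$, with the samples held fixed. Define
$$r_n=g_n-g_{n-1},\qquad \mu_n=\int g_n\,dP,\qquad m_n=\mu_n-\mu_{n-1},$$
$$v_n=\|r_n-m_n\|_P^2,\qquad \xi_n=r_n(z_n)-m_n.$$
Then
$$y_n=x_n-\lambda_nr_n,\qquad x_{n+1}=x_n-\lambda_n(m_n+\xi_n),\qquad \|r_n\|_P^2=\|m_n\|^2+v_n.\tag{5}$$
Given $z_1,\dots,z_{n-1}$, the vector $\mu_n$ is fixed, while $\xi_n$ has mean zero and second moment $v_n$. Hence, with $\Xi_N=\sum_{n=1}^N\xi_n$,
$$\mathbb E\langle\mu_n,\xi_n\rangle=0,\qquad \mathbb E\|\Xi_N\|^2=\sum_{n=1}^N\mathbb Ev_n.\tag{6}$$

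*Step 2: a pathwise inequality.* Fix a realization of the samples and any pair $(p,w)$ with $w\in Ap$. Take $g^*$ from (B2) and put $D_n=\mu_n-w$.

By Lemma 2.1, $g_{n-1}(z)+r_n(z)/\tau\in A_zy_n(z)$. Monotonicity of $A_z$ gives
$$\big\langle\tau(g_{n-1}(z)-g^*(z))+r_n(z),\ x_n-p-\lambda_nr_n(z)\big\rangle\ge0.$$
Integrating in $z$, we obtain
$$2\int\big\langle\tau(g_{n-1}-g^*)+r_n,\ r_n\big\rangle\,dP\le\frac2{\lambda_n}\langle\tau D_{n-1}+m_n,\ x_n-p\rangle.\tag{7}$$
By (4), the left side of (7) equals
$$\tau\|g_n-g^*\|_P^2-\tau\|g_{n-1}-g^*\|_P^2+(2-\tau)\|r_n\|_P^2.$$
For the right side, the relation $\lambda_n=(1-\tau)\lambda_{n-1}$ yields
$$\frac{\tau D_{n-1}+m_n}{\lambda_n}=\frac{D_n}{\lambda_n}-\frac{D_{n-1}}{\lambda_{n-1}}.$$
Put $Q_n=\langle D_n,x_{n+1}-p\rangle/\lambda_n$. By (5), the right side of (7) equals
$$2Q_n-2Q_{n-1}+2\langle D_n,m_n\rangle+2\langle D_n,\xi_n\rangle,$$
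and by (4),
$$2\langle D_n,m_n\rangle=\|D_n\|^2-\|D_{n-1}\|^2+\|m_n\|^2.$$
Thus the energy
$$V_n:=\tau\|g_n-g^*\|_P^2-\|D_n\|^2-2Q_n$$
satisfies
$$V_n+(1-\tau)\|m_n\|^2+(2-\tau)v_n\le V_{n-1}+2\langle\mu_n-w,\xi_n\rangle.\tag{8}$$

At $n=0$ we have $g_0=0$, $D_0=-w$ and $\|g^*\|_P^2\le\sigma^2+\|w\|^2$. Monotonicity of $A$ gives
$$\langle w,x_1-p\rangle\le\langle w,x_1-x^*\rangle\le R\|w\|.\tag{9}$$
Therefore
$$V_0\le\tau\sigma^2-(1-\tau)\|w\|^2+\frac{2R}{\lambda_0}\|w\|.\tag{10}$$

*Step 3: proof of* (i). Inequalities (8) and (10) hold for every realization and every pair in the graph of $A$. We may therefore choose a pair that depends on the whole run:
$$p_N=J_{\lambda_NA}(x_{N+1}+\lambda_N\mu_N),\qquad w_N=\mu_N+\frac{x_{N+1}-p_N}{\lambda_N}\in Ap_N.$$
Both vectors are square integrable. For this choice, $D_N=-(x_{N+1}-p_N)/\lambda_N$. Hence $Q_N=-\|D_N\|^2$ and $V_N\ge\|D_N\|^2$.

Put
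$$X=(\mathbb E\|w_N\|^2)^{1/2},\qquad Y=(\mathbb E\|x_{N+1}-p_N\|^2)^{1/2}/\lambda_N.$$
Sum (8) over $n=1,\dots,N$, and insert the bounds on $V_0$ and $V_N$. The resulting inequality no longer contains $g^*$. Taking expectations and using (6), we get
$$\begin{aligned}(1-\tau)X^2+Y^2+(1-\tau)\sum_{n=1}^N\mathbb E\|m_n\|^2&+(2-\tau)\mathbb E\|\Xi_N\|^2\\&\le\tau\sigma^2+\frac{2R}{\lambda_0}X-2\mathbb E\langle w_N,\Xi_N\rangle.\end{aligned}\tag{11}$$
Now
$$-2\langle w_N,\Xi_N\rangle\le\frac{\|w_N\|^2}{2-\tau}+(2-\tau)\|\Xi_N\|^2,\qquad \frac1{2-\tau}\le\frac{1+\tau}2.$$
Consequently,
$$\kappa X^2+Y^2\le\tau\sigma^2+\frac{2R}{\lambda_0}X.\tag{12}$$
Solving this quadratic inequality gives $X\le\rho$. By the definition of $\rho$,
$$\tau\sigma^2+\frac{2R}{\lambda_0}\rho\le\kappa\rho^2.\tag{13}$$
Hence $Y\le\rho$ as well, which proves (i).

*Step 4: proof of* (ii). In (11), use instead $-2\langle w_N,\Xi_N\rangle\le\|w_N\|^2+\|\Xi_N\|^2$. Together with (5), (6) and (13), this gives
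$$(1-\tau)\sum_{n=1}^N\mathbb E\|r_n\|_P^2\le(\kappa+\tau)\rho^2=\frac{1-\tau}2\rho^2.$$
So $S:=\sum_{n\ge1}\|x_{n+1}-x_n\|^2/\lambda_n^2$ satisfies $\mathbb ES\le\rho^2$. By the Cauchy–Schwarz inequality,
$$\sum_{n>N}\|x_{n+1}-x_n\|\le\Big(S\sum_{n>N}\lambda_n^2\Big)^{1/2}\le\lambda_N\sqrt{S/\tau}.$$
This proves convergence and the stated rate.

By (i), $\sum_N\mathbb E\|x_{N+1}-p_N\|^2<\infty$, so $p_N\to x_\infty$ almost surely. Lemma 2.1 and weak lower semicontinuity of the norm give $\operatorname{dist}(0,Ax_\infty)\le\liminf_N\|w_N\|$. Fatou's lemma finishes the proof. □

*Remark 3.2* Theorem 3.1 gives a linear rate without strong monotonicity, an error bound or continuity of $A$. Its limit is an approximate zero of $A$, which need not be an exact one. Neither a Lipschitz constant nor a modulus enters Algorithm 1.

## 4 The algorithm with a final forward–backward step

We return to problem (1) under (A1)–(A3), and take
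$$A=\nabla\psi_1+\partial\psi_2,\qquad A_z=\nabla f(\cdot,z)+\partial\psi_2.$$
Assumption (B2) holds with $g^*(z)=w+\nabla f(p,z)-\nabla\psi_1(p)$.

For the measurability in (B1), fix a dense sequence $(u_k,t_k)$ in the epigraph of $\psi_2$. Consider the first $k$ for which $f(u_k,z)+t_k+\|u_k-x\|^2/(2c)$ is within $1/j$ of its infimum over $k$. This index is measurable in $z$. By strong convexity, the selected points converge to $J_{cA_z}x$ as $j\to\infty$.

Algorithm 1 ends near a point with small residual. One forward–backward step then produces a point whose own residual is small.

---

**Algorithm 2** Replay followed by a forward–backward step

Take $0<\varepsilon\le\sigma$, $0<\eta\le1$ and $0<\delta\le R$. Put
$$\tau=\Big(\frac{2\sigma^2}{\varepsilon^2}+3\Big)^{-1},\qquad \lambda_0=\frac{10R}{\eta\varepsilon},\qquad c=\frac\delta\varepsilon,$$
$$N=\Big\lceil\frac1\tau\ln\frac{20R}{\eta^2\delta}\Big\rceil,\qquad M=\Big\lceil\frac{\sigma^2}{\eta^2\varepsilon^2}\Big\rceil.$$
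Run $N$ iterations of Algorithm 1 and set $x=x_{N+1}$. Using $M$ fresh samples, compute
$$G=\frac1M\sum_{j=1}^M\nabla f(x,z_{N+j}),\qquad \hat x=\operatorname{prox}_{c\psi_2}(x-cG).$$

---

**Theorem 4.1** *Assume* (A1)–(A3)*, and let the inputs of Algorithm 2 satisfy $\omega(\delta)\le\eta\varepsilon$. Then*
$$\big(\mathbb E\operatorname{res}(\hat x)^2\big)^{1/2}\le(1+15\eta)\varepsilon,$$
*and the number of samples is at most*
$$\Big(\frac{2\sigma^2}{\varepsilon^2}+3\Big)\ln\frac{20R}{\eta^2\delta}+\frac{\sigma^2}{\eta^2\varepsilon^2}+2.\tag{14}$$

*Proof* The sample count follows from the definitions of $N$ and $M$. Write $\|U\|_{L^2}=(\mathbb E\|U\|^2)^{1/2}$.

We have $\tau\le1/5$ and $\kappa=\tau\sigma^2/\varepsilon^2\ge1/5$, so $\rho\le(1+\eta)\varepsilon$. Also $\lambda_N\le\lambda_0e^{-\tau N}\le\eta\delta/(2\varepsilon)$. Theorem 3.1 provides $p$ and $w\in\partial\Psi(p)$ with
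$$\|w\|_{L^2}\le(1+\eta)\varepsilon,\qquad \|x-p\|_{L^2}\le\eta\delta.$$
By (3), $\omega(t)\le\eta\varepsilon(1+t/\delta)$. Assumptions (A2) and (A3) then give
$$\|G-\nabla\psi_1(x)\|_{L^2}\le\eta\varepsilon,\qquad \|\nabla\psi_1(x)-\nabla\psi_1(p)\|_{L^2}\le2\eta\varepsilon.$$
Since $p=\operatorname{prox}_{c\psi_2}\big(p+cw-c\nabla\psi_1(p)\big)$, nonexpansiveness implies
$$\|\hat x-x\|\le2\|x-p\|+c\|w\|+c\|G-\nabla\psi_1(p)\|.$$
Thus $\|\hat x-x\|_{L^2}\le(1+6\eta)\delta$, and hence $\|\nabla\psi_1(\hat x)-\nabla\psi_1(x)\|_{L^2}\le8\eta\varepsilon$.

Finally, Lemma 2.1 shows that
$$\frac{x-\hat x}{c}+\nabla\psi_1(\hat x)-G\in\partial\Psi(\hat x).$$
The $L^2$ norm of this vector is at most $(1+6\eta)\varepsilon+8\eta\varepsilon+\eta\varepsilon$. □

*Remark 4.2* Each resolvent is the solution of a deterministic, strongly convex problem of the form (1), so evaluating it consumes no further samples. Their number can be reduced by treating the average of $\lceil\sigma^2/\varepsilon^2\rceil$ sample functions as one sample. With $\eta=1$, this keeps the order of (14) and needs only $O\big((1+\ln(R/\delta))^2\big)$ resolvents.

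## 5 Optimality through an image restoration problem

We now build an inpainting problem. The unknown image is $a\in\mathbb R^d$. A sample is a random mask $z\subset\{1,\dots,d\}$, which contains each pixel independently with probability $q$, together with the values of $a$ on that mask. Let $\Pi_z$ denote the coordinate projection onto $z$.

Fix $q,\eta\in(0,1)$ and $\delta\in(0,R)$, and put
$$\ell=\frac{2\sigma}{\delta\sqrt q},\qquad b=\frac{\eta^{3/2}\sigma}2,$$
$$K_z=\{g\in\mathbb R^d:\ g=\Pi_zg,\ \|g\|\le\sigma,\ \|g\|_\infty\le b\}.$$
We take $x_1=0$, $\psi_2=0$ and the Huber-type loss
$$f(x,z)=\max_{g\in K_z}\Big\{\langle g,x-a\rangle-\frac{\|g\|^2}{2\ell}\Big\}.\tag{15}$$
This function depends on $a$ only through $\Pi_za$. Let $T:\mathbb R^d\to\mathbb R^d$ clip each coordinate to $[-b,b]$.

**Lemma 5.1** *Let $\|a\|\le R$ and $2\sigma\sqrt q\le\omega(\delta)$.*

(i) *The problem defined by* (15) *satisfies* (A1)–(A3)*, and each $f(\cdot,z)$ is $\sigma$-Lipschitz.*

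(ii) *If $q\|T(\ell(x-a))\|^2\ge\sigma^2$, then $\|\nabla\psi_1(x)\|\ge(1-\eta)^{3/2}\sigma\sqrt q$.*

*Proof* (i) The function $f(\cdot,z)$ is convex and nonnegative, and it vanishes at $a$. Its gradient is the unique maximizer in (15), namely the projection of $\ell\Pi_z(x-a)$ onto $K_z$. This gradient is continuous and has norm at most $\sigma$. Thus (A1) and (A2) hold.

The vector $U=\nabla f(x,z)-\nabla f(y,z)$ is supported in $z$. The Cauchy–Schwarz inequality in each coordinate gives $\|\mathbb EU\|^2\le q\,\mathbb E\|U\|^2$. Moreover,
$$\|U\|\le\min\{2\sigma,\ \ell\|\Pi_z(x-y)\|\},\qquad \mathbb E\|\Pi_z(x-y)\|^2=q\|x-y\|^2.$$
With $t=\|x-y\|$, it follows from (3) that
$$\|\mathbb EU\|\le\min\{2\sigma\sqrt q,\ q\ell t\}=2\sigma\sqrt q\,\min\{1,t/\delta\}\le\omega(t).$$
This is (A3).

(ii) Put $e=x-a$. Introducing a Lagrange multiplier for the constraint $\|g\|^2\le\sigma^2$ shows that
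$$\nabla f(x,z)=\Pi_zT(s_ze)$$
for some $s_z\in(0,\ell]$, where either $s_z=\ell$ or $\|\Pi_zT(s_ze)\|=\sigma$.

By continuity, there is $s\in(0,\ell]$ such that $u=T(se)$ satisfies $q\|u\|^2=(1-\eta)\sigma^2$. The absolute value of each coordinate of $T(te)$ is nondecreasing in $t\ge0$. Hence $\|\Pi_zu\|<\sigma$ implies $s_z\ge s$.

Fix a pixel $i$, and let $W=\sum_{j\in z,\,j\ne i}u_j^2$. This variable is independent of the event $i\in z$. Its mean is at most $(1-\eta)\sigma^2$, and its variance is at most $q\sum_ju_j^4\le b^2\sigma^2$. Since $u_i^2\le b^2\le\eta\sigma^2/2$, Chebyshev's inequality gives
$$P\big(\|\Pi_zu\|\ge\sigma\ \big|\ i\in z\big)\le\frac{b^2\sigma^2}{(\eta\sigma^2/2)^2}=\eta.$$
So, with probability at least $q(1-\eta)$, the $i$th coordinate of $\nabla f(x,z)$ has absolute value at least $|u_i|$. This coordinate is always either zero or of the sign of $e_i$. Therefore $|\partial_i\psi_1(x)|\ge q(1-\eta)|u_i|$, and
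$$\|\nabla\psi_1(x)\|^2\ge q^2(1-\eta)^2\|u\|^2=(1-\eta)^3q\sigma^2.\qquad\square$$

**Theorem 5.2** *Let $0<\varepsilon<\sigma$, $0<\delta<R$ and $\omega(\delta)>2\varepsilon$. Then*
$$\mathcal N(\varepsilon)\ge\frac{2\ln(R/\delta)}{-\ln(1-\varepsilon^2/\sigma^2)}\ge2\Big(\frac{\sigma^2}{\varepsilon^2}-1\Big)\ln\frac R\delta.\tag{16}$$
*The bound already holds for $\psi_2=0$ and $\sigma$-Lipschitz sample functions in a sufficiently large finite dimension.*

*Proof* The second inequality follows from $-\ln(1-t)\le t/(1-t)$ for $t\in(0,1)$.

Let $N$ be smaller than the middle expression in (16), so that $(1-\varepsilon^2/\sigma^2)^N>(\delta/R)^2$. Choose $q\in(\varepsilon^2/\sigma^2,1)$ close enough to $\varepsilon^2/\sigma^2$ that
$$(1-q)^N\ge(\delta/R)^2,\qquad 2\sigma\sqrt q\le\omega(\delta).$$
Then choose $\eta\in(0,1)$ and an integer $d$ such that
$$(1-\eta)^{5/2}\sigma\sqrt q>\varepsilon,\qquad d\ge\frac{16R^2}{\eta^3q\delta^2}.\tag{17}$$

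Draw $a$ uniformly from $\{\pm R/\sqrt d\}^d$, and let $\hat x$ be the output of any estimator with $N$ samples of (15). Call pixel $i$ *missed* if it belongs to none of the $N$ masks and $a_i$ and $\hat x_i$ have opposite signs. Here zero counts as positive.

Condition on the masks, the observed pixels and the internal randomness of the estimator. The signs of the unobserved pixels are then still independent and uniform. Hence the number $B$ of missed pixels has, unconditionally, the binomial law with parameters $d$ and $(1-q)^N/2$. In particular,
$$\mathbb EB\ge\frac{d\delta^2}{2R^2}\ge\frac4\eta.$$
Chebyshev's inequality gives $\Pr(B<\mathbb EB/2)\le4/\mathbb EB\le\eta$. So $B\ge d\delta^2/(4R^2)$ with probability at least $1-\eta$.

At a missed pixel, $|\hat x_i-a_i|\ge R/\sqrt d$. By (17), $\ell R/\sqrt d\le b$. On the event just described, we thus have
$$q\|T(\ell(\hat x-a))\|^2\ge q\,\frac{\ell^2R^2}{d}\,B\ge\frac{q\ell^2\delta^2}4=\sigma^2.$$
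Lemma 5.1 and (17) now yield
$$\mathbb E\|\nabla\psi_1(\hat x)\|\ge(1-\eta)^{5/2}\sigma\sqrt q>\varepsilon.$$
This expectation includes the average over $a$, so the estimator fails for at least one fixed image. □

To combine the two bounds, define
$$\delta(\varepsilon)=\max\{t\in(0,R]:\omega(t)\le\varepsilon\},\qquad \Lambda(\varepsilon)=\ln\frac R{\delta(\varepsilon)}.$$

**Theorem 5.3** *The sample complexity of problem* (1) *under* (A1)–(A3) *has the following properties.*

(i) *There is an absolute constant $C$ such that, for every modulus $\omega$ and $0<\varepsilon<\frac12\min\{\sigma,\omega(R/2)\}$,*
$$\frac{\sigma^2}{\varepsilon^2}\Lambda(2\varepsilon)\le\mathcal N(\varepsilon)\le C\,\frac{\sigma^2}{\varepsilon^2}\Lambda(\varepsilon/16).$$

(ii) *Let $\omega(t)=Lt^\nu$ with $0<\nu\le1$. As $\varepsilon/\sigma\to0$ and $\varepsilon/(LR^\nu)\to0$, uniformly in $\nu$,*
$$\mathcal N(\varepsilon)=(2+o(1))\,\frac{\sigma^2}{\nu\varepsilon^2}\ln\frac{LR^\nu}\varepsilon.$$

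*Proof* (i) The restriction on $\varepsilon$ gives $\delta(2\varepsilon)<R/2$. Letting $\delta$ decrease to $\delta(2\varepsilon)$ in (16), we obtain
$$\mathcal N(\varepsilon)\ge2\Big(\frac{\sigma^2}{\varepsilon^2}-1\Big)\Lambda(2\varepsilon).\tag{18}$$
This implies the lower bound, because $\varepsilon<\sigma/2$.

For the upper bound, apply Theorem 4.1 with accuracy $\varepsilon/16$, $\eta=1$ and $\delta=\delta(\varepsilon/16)$. Since $\Lambda(\varepsilon/16)\ge\ln2$, the additive terms in (14) are absorbed into $C$.

(ii) Put $H=\sigma^2\nu^{-1}\varepsilon^{-2}\ln(LR^\nu/\varepsilon)$. For small $\varepsilon/(LR^\nu)$, we have $\Lambda(2\varepsilon)=\nu^{-1}\ln\big(LR^\nu/(2\varepsilon)\big)$. Thus (18) gives $\liminf\mathcal N(\varepsilon)/H\ge2$.

Fix $\eta\in(0,1]$. Apply Theorem 4.1 with accuracy $\varepsilon'=\varepsilon/(1+15\eta)$ and $\delta=(\eta\varepsilon'/L)^{1/\nu}$, which is eventually at most $R$. Then
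$$\ln\frac{20R}{\eta^2\delta}\le\frac1\nu\Big(\ln\frac{LR^\nu}\varepsilon+C_\eta\Big),$$
where $C_\eta$ depends only on $\eta$. By (14), $\limsup\mathcal N(\varepsilon)/H\le2(1+15\eta)^2$. Letting $\eta\to0$ completes the proof. □

*Remark 5.4* Theorem 5.3 has three immediate consequences.

- For fixed $\sigma$, $R$ and $\varepsilon<\sigma/2$, the sample complexity for $L$-Lipschitz gradients tends to infinity with $L$. This answers the question in [8]. It also shows that uniform continuity, with no prescribed modulus, admits no dimension-free sample bound.
- For fixed $\sigma,R,L,\nu$, the best worst-case expected residual from $N$ samples is $(1+o(1))\,\sigma\sqrt{\ln N/(\nu N)}$ as $N\to\infty$.
- If $\omega(t)=(\ln(1/t))^{-s}$ near zero for some $s>0$, then $\mathcal N(\varepsilon)$ has order $\varepsilon^{-2-1/s}$ as $\varepsilon\to0$, with the other parameters fixed.

## 6 Conclusions

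When the smooth term of (1) is known only through convex samples with bounded gradient variance, the modulus of continuity of its gradient determines how many samples are needed for a small residual. We found this number up to constant factors in the sample size and the accuracy for every concave modulus, and with the sharp asymptotic constant for Hölder and Lipschitz gradients. The lower bound applies to every estimator, including any inertial or linesearch method run on the data.

The optimality results concern small $\varepsilon$ and unrestricted dimension. We do not determine the complexity in a fixed dimension or for $\varepsilon\ge\sigma/2$. We also do not claim that the number of resolvent evaluations is optimal.
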